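# Clamped Trajectory Sampling: The Query Complexity of Time Series Generation with Data-Drawn Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic time series often have to reproduce many features of a real record, such as the peak hour of every day. Training-free diffusion samplers can enforce such constraints, but sampling from the correct conditional law is intractable for general data. We determine how the cost depends on the *memory* $M$ of the data, defined as one plus the largest $\chi^2$-information between past and future. We consider features that take at most $A$ values per timestamp, and whose future values the past can influence in at most $W$ ways. We assume a Gaussian diffusion model whose trajectory law is $\varepsilon$-accurate in total variation, which follows from $L^2$-accurate denoising on a fine grid.

Our algorithm, Clamped Trajectory Sampling (CTS), returns only series that meet every constraint. Its law is within $15\varepsilon+\delta$ of the conditional law of the early-stopped data, on average over feature values drawn from those data. It makes $M^2AW$ denoiser calls in expectation, times a polynomial in the horizon, the number of diffusion steps, $1/\delta$ and $\log A$. For multichannel series, every algorithm needs $\Omega(M^2AW)$ calls in the worst case. When $A$ and $W$ are polynomial, this gives polynomial-time conditioning for hidden Markov models with polynomially many states and for long-memory stochastic volatility, without mixing or log-concavity.

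## 1 Introduction

Synthetic time series are used to test forecasting systems and to stand in for records that cannot be shared. A useful synthetic record usually has to agree with a real one on prescribed features. These may be daily peak times, weekly averages, the direction of each price change, or values at selected timestamps. Their number grows with the horizon, so an unconstrained sample typically satisfies all of them with exponentially small probability.

Narasimhan et al. [1] address this task with Constrained Posterior Sampling (CPS), which pushes the denoiser's prediction toward the constraint set at each diffusion step. To evaluate it, they extract features from a test series and generate a new series with those features. They observe that, for an ideal method, the result would again be a draw from the data distribution. Their convergence theorem concerns Gaussian data and a constraint set with one point, so it does not say whether this ideal is attainable. For general data it is not attainable in polynomial time, if one-way functions exist [2].

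We ask whether the structure of time series makes it attainable. We want a sampler with three properties.

- **The correct law.** Its output should be feasible and distributed as the data conditioned on the constraints.
- **An ordinary pretrained model.** It should use one unconditional denoiser, assumed accurate only on average over noisy data.
- **Tolerance of many constraints.** Its cost should not grow exponentially, and its error should not accumulate, as constraints are added along the horizon.

All three can be achieved when the past and the future of the series share a limited amount of information. That information may persist for the whole horizon. **The contributions of this paper are the following.**

1. **A sampler (Theorem 4.3).** For data of memory $M$ and features of alphabet size $A$ and width $W$, CTS uses $M^2AW$ denoiser calls, up to a polynomial in the remaining parameters. For feature values drawn from the data, its average error is at most $15\varepsilon+\delta$. The model error $\varepsilon$ is not multiplied by the horizon, the memory, or the inverse probability of the constraints.
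2. **A matching lower bound (Theorem 4.4).** There are multichannel instances with linear inequality constraints on which every algorithm needs $M^2AW/40$ calls. The exponents of $M$, $A$ and $W$ are therefore all optimal.
3. **Polynomial-time cases (Section 5).** We prove polynomial bounds on the memory of hidden Markov models, long-memory volatility models, and smooth families with a fixed number of parameters.

## 2 Preliminaries

**Notations.** A series is $x=(x_1,\dots,x_L)\in\mathbb R^{K\times L}$, with $K$ channels and horizon $L$. Subscripts index timestamps and superscripts index diffusion steps. For random variables $U,V$, put

$$\chi(U;V)=\mathbb E\left[\frac{dP_{UV}}{d(P_U\otimes P_V)}(U,V)\right]=1+\chi^2(P_{UV}\,\|\,P_U\otimes P_V).$$

Processing $U$ and $V$ separately cannot increase $\chi$. It is multiplicative over independent pairs. If $U$ takes at most $S$ values, then $\chi(U;V)\le\mathbb E[1/P(U)]\le S$.

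The **memory** of a random series $X$ is $\max_{1\le i<L}\chi(X_{\le i};X_{>i})$. Its logarithm is an order-two Rényi version of the predictive information of [3].

**Features** are measurable functions $f=(f_1,\dots,f_L)$, where $f_i$ depends only on $x_{\le i}$. A timestamp with no constraint has constant $f_i$.

- The features have **alphabet size** $A$ if each $f_i$ takes at most $A$ values.
- They have **width** $W$ if, for every $i$ and every fixed suffix $x_{>i}$, the vector $f_{>i}(x)$ takes at most $W$ values as the prefix $x_{\le i}$ varies.

A target $y$ defines the constraint set $\mathcal C_y=\{x:f(x)=y\}$, which need not be convex.

**Example I.** Let $x$ be hourly electricity demand. At the end of each day, let $f_i$ report that day's peak hour. Only one day can straddle a given cut, so $A=W=24$ for every horizon. The set $\mathcal C_y$ is described by $23L/24$ inequalities, and there are $24^{L/24}$ possible targets.

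### 2.1 Diffusion Models

Let $X^\circ$ be a clean series and $B$ an independent standard Brownian motion in $\mathbb R^{K\times L}$. Fix signal-to-noise ratios $0=s_T<\dots<s_0$, and set

$$z^t=s_tX^\circ+B_{s_t},\qquad \Delta_t=s_{t-1}-s_t.$$

Up to scaling, this is the forward process of [4] with $\bar\alpha_t=s_t/(1+s_t)$. We call $z=(z^{T-1},\dots,z^0)$ a **trajectory** and write $P$ for its density.

The series attached to $z$ is $x(z)=z^0/s_0$. Its law, denoted $p_{\rm data}$, is that of $X^\circ$ plus Gaussian noise of standard deviation $\tau=s_0^{-1/2}$. This early-stopped law is our target throughout.

Given measurable denoisers $D_t$, the ancestral sampler starts at $z^T=0$ and iterates

$$z^{t-1}=z^t+\Delta_tD_t(z^t)+\sqrt{\Delta_t}\,\xi^t,\qquad \xi^t\sim\mathcal N(0,I).\tag{1}$$

Let $\varphi_\Delta$ be the density of $\mathcal N(0,\Delta I_K)$. The trajectory of (1) has the explicit density

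$$Q(z)=\prod_{j=1}^L\prod_{t=1}^T\varphi_{\Delta_t}\big(z^{t-1}_j-z^t_j-\Delta_tD_t(z^t)_j\big).\tag{2}$$

### 2.2 Related Work

#### 2.2.1 Guarantees for Training-free Conditioning

Projection methods [1, 5] and guidance methods [6] steer samples toward feasibility but have no general guarantee of producing the conditional law. The bias of approximate guidance is analyzed in [7, 8].

Polynomial-time guarantees are known in several other regimes. They cover linear measurements under conditions on the prior and the signal-to-noise ratio [9], log-concave and locally log-concave priors [10], linear and low-rank convex quadratic rewards with exact scores [11], and Bernoulli–Gaussian priors with random measurements [12]. None of these covers a general hidden Markov prior with a linear number of hard constraints. To our knowledge, the best previous guarantee for that task with a Gaussian denoiser was rejection sampling, whose cost is exponential in the number of constraints.

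Gupta et al. [2] prove hardness by hiding a function of a strongly encoded seed in the data. Our lower bound uses their idea, with a layout chosen to control the information across every cut.

#### 2.2.2 Sequential Models and Backtracking

Conditioning is well understood when a hidden Markov model is given explicitly, even under automaton constraints [13]. Arnon et al. [14] track the hidden state of a given stateful sampler at a cost nearly linear in the number of states. Low-rank sequence models can be learned from queries that continue a chosen prefix [15, 16]. A denoiser trained with isotropic noise provides neither hidden states nor such queries.

CTS combines known moves. Overwriting some coordinates during reverse diffusion is the replacement method [17]. Trippe et al. [18] correct it using the likelihood of the overwritten coordinates, and Corenflos et al. [19] use related corrections inside Markov chains.

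The walk over constraint levels descends from the Sinclair–Jerrum walk [20] and simulated tempering [21]. Rohatgi et al. [22] analyze such a walk for autoregressive models with an approximate value function, using small Dirichlet energy in place of global mixing. Our analysis uses that principle and the flow method [23]. The new step is to bound the cost of both regeneration and backtracking by the memory of the data, with no value function and no assumption on the model away from the data.

> **Problem Setup.** Draw $X\sim p_{\rm data}$ and let $Y=f(X)$. An algorithm receives $Y$, knows $f$, and may call the denoisers. Let $\hat p_y$ be its output law on input $y$, where a declared failure counts as a separate output. Its error is
> $$\mathrm{err}=\mathbb E_Y\,\mathrm{TV}\big(\hat p_Y,\ p_{\rm data}(\cdot\mid\mathcal C_Y)\big).$$

## 3 Method: Clamped Trajectory Sampling

CTS stores a whole diffusion trajectory and edits it from left to right. Cut a trajectory after timestamp $i$ and write $z=(u,v)$. The prefix $u=z_{\le i}$ contains the first $i$ timestamps at all noise levels.

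Split (2) as $Q=Q_i^-Q_i^+$, where $Q_i^-$ contains the factors with $j\le i$ and $Q_i^+$ contains the rest. Integrating one diffusion step at a time, starting with step $0$, gives

$$\int Q_i^+(u,v)\,dv=1\ \text{ for every }u,\qquad \int Q_i^-(u,v)\,du=1\ \text{ for every }v.\tag{3}$$

To sample from $Q_i^+(u,\cdot)$, run (1) with the first $i$ timestamps clamped to $u$. This takes $T$ denoiser calls, which also give every factor of (2) for the new trajectory. The algorithm uses the first identity in (3), and the analysis rests on the second.

For a target $y$, let $C_i$ be the set of trajectories with $f_{\le i}(x(z))=y_{\le i}$, and let $C_0$ be the whole space. Membership in $C_i$ depends only on $z_{\le i}$.

**The walk.** Fix $m\le L$ and weights $1=w_0\le w_1\le\dots\le w_m$. The states are a root $o$ and the pairs $(i,z)$ with $1\le i\le m$ and $z\in C_i$. We call $i$ the level. From $(i,z)$, choose one of three moves uniformly.

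- **Commit.** If $i<m$ and $z\in C_{i+1}$, go to $(i+1,z)$.
- **Release.** With probability $w_{i-1}/w_i$, go to $(i-1,z)$. Here $(0,z)$ means $o$.
- **Refresh.** If $i<L$, write $z=(u,v)$ and draw $v'\sim Q_i^+(u,\cdot)$. Go to $(i,(u,v'))$ with probability $\min\{1,Q_i^-(u,v')/Q_i^-(u,v)\}$.

From $o$, with probability $1/3$, draw $z\sim Q$ and go to $(1,z)$ if $z\in C_1$. In all other cases the walk stays where it is.

The procedure $\mathrm{Walk}(m)$ starts at $o$, stops with probability $\lambda$ before each move, and returns its final state.

**Algorithm 1: Clamped Trajectory Sampling**

**Input:** denoisers, features $f$, target $y$, upper bounds $M,A,W$, and accuracy $\delta\in(0,1)$.

1. Set $w_0=1$, $m=1$, and
$$\theta=\frac{\delta}{12L},\quad \lambda=\frac{\theta^7}{2^{16}M^2AW},\quad J=\Big\lceil\log_2\frac A\theta\Big\rceil+14,\quad n=\Big\lceil1600L\ln\frac J\theta\Big\rceil.$$
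2. Set $w_m=w_{m-1}$.
3. Run $\mathrm{Walk}(m)$ independently $n$ times. Let $n_0$ count the endpoints at $o$, and $n_m$ those at level $m$.
4. If $n_m\le n_0$, double $w_m$ and go to line 3. Declare failure instead if this is the $J$-th doubling of $w_m$.
5. If $m<L$, increase $m$ by one and go to line 2.
6. Return $x(z)$, where $(L,z)$ is the first endpoint at level $L$ in the last batch.

The doubling drives $w_i$ to within a constant factor of $1/Q(C_i)$. Each level then has comparable mass, however rare its constraints are. CTS never differentiates the denoiser or the features.

## 4 Theoretical Justification

**Assumption 4.1 (accuracy).** $\mathrm{TV}(P,Q)\le\varepsilon$.

This follows from average denoising accuracy. Suppose $\mathbb E\|X^\circ\|^2<\infty$, and let $e_t^2=\mathbb E_P\|D_t(z^t)-\mathbb E[X^\circ\mid z^t]\|^2$. By Lemma A.5, Assumption 4.1 holds with

$$\varepsilon=\frac12\Big(\sum_t\Delta_te_t^2+\max_t\Delta_t\cdot\mathbb E\|X^\circ\|^2\Big)^{1/2}.\tag{4}$$

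**Assumption 4.2 (structure).** The law $p_{\rm data}$ has memory at most $M$. The features have alphabet size $A$ and width $W$.

By data processing, it suffices to bound the memory of the clean series $X^\circ$.

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold. Every series returned by Algorithm 1 lies in $\mathcal C_y$, and*

$$\mathrm{err}\le15\varepsilon+\delta.$$

*For every $y$, the expected number of denoiser calls is*

$$O\big(M^2AW\cdot T L^9\delta^{-7}\log^2(2AL/\delta)\big).$$

*Besides its denoiser calls, each move uses $O(TKL)$ real arithmetic operations and random draws, and at most one feature evaluation.*

**Implications.** Extracting features from a data sample and running CTS produces a series whose law is within $15\varepsilon+\delta$ of $p_{\rm data}$. This attains the ideal described in [1] up to that error. A small constant $\varepsilon$ suffices even when every constraint set has probability $e^{-\Omega(L)}$.

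The cost has a simple informal explanation. A refresh is accepted with probability at least about $1/M$. The next feature is then correct with probability at least about $1/A$. A prefix that meets the constraints so far suits the remaining ones with probability at least about $1/(MW)$. The proof, in Appendix A.1, must also allow for a part of the model's mass on which these estimates fail. It routes the walk around that part, so that $\varepsilon$ is not paid again at every timestamp.

The next theorem shows that no algorithm can remove any of these factors.

**Theorem 4.4.** *Let $M,A\ge2$ and $W\ge1$ be powers of two, and let $\varepsilon\in(0,1)$. There is a family of data laws and denoisers satisfying Assumptions 4.1 and 4.2 with the following properties.*

1. *All members share the same grid and features. The numbers $K,L,T$ are polynomial in $\log(MAW)$ and $1/\varepsilon$. Every constraint is a homogeneous linear inequality.*
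2. *Consider any algorithm that learns about the member only from $y$ and from denoiser calls. If it has $\mathrm{err}\le1/2$ on every member, then it makes at least $M^2AW/40$ calls in expectation for some member and some $y$.*

**Implications.** Take $\varepsilon=1/60$ and $\delta=1/4$. Over all instances with these values of $L$ and $T$, the two theorems determine the worst-case number of calls to be $\widetilde\Theta(M^2AW)$. The lower bound is unconditional, and it allows arbitrary real queries and unlimited computation. The square arises because one timestamp can share $\log M$ nats with its past and another $\log M$ with its future. The proof is in Appendix A.2.

## 5 Examples

**Data.** The following bounds are proved in Appendix A.3.

**Proposition 5.1.** *The memory of $p_{\rm data}$ obeys these bounds.*

1. ***Hidden Markov models.*** *If $X^\circ$ is emitted by a hidden chain with $S$ states, the memory is at most $S$. Transitions and emissions may be arbitrary and time-dependent. The same bound holds on a general state space if each transition has density at most $S$ with respect to some probability measure.*
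2. ***Long memory.*** *Let $\eta$ be a stationary Gaussian ARFIMA$(0,d,0)$ process with $0<d<1/2$. Suppose the $X_i^\circ$ are conditionally independent given $\eta$, and the conditional law of $X_i^\circ$ depends only on $\eta_i$. Then the memory is at most $C_dL^{d^2}$.*
3. ***Parametric families.*** *Let $X^\circ=\Psi(\vartheta)$, where $\vartheta$ has any law on $[0,1]^q$ and $\Psi$ is $\ell$-Lipschitz with $\ell>0$. Then the memory is at most $5\lceil q\ell/\tau\rceil^q$.*

The first case includes periodic and reducible chains. The second includes the long-memory stochastic volatility returns $X_i^\circ=e^{\eta_i/2}\xi_i$ of [24]. The third includes sinusoids with random amplitude, phase and frequency in bounded ranges, as in the Waveforms dataset of [1].

**Constraints.** The table lists families of the kinds used in [1]. Combining families at most multiplies their values of $A$ and of $W$.

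| Family | $A$ | $W$ |
|---|---|---|
| Values of one channel at any set of timestamps, rounded to $V$ levels | $V$ | $1$ |
| Whether the open–high–low–close inequalities hold, at every timestamp | $2$ | $1$ |
| Whether one channel rises, at every timestamp | $2$ | $2$ |
| A statistic with $V$ values on each of any number of disjoint windows | $V$ | $V$ |

The last row covers peak times and rounded means, maxima, volatilities and autocorrelations. For data of polynomial memory and a fixed number of these families, CTS runs in time polynomial in $K,L,T,V$ and $1/\delta$, given the denoiser and feature evaluations. Each family may contain a number of constraints proportional to the horizon.

**Limitations.** The guarantee is an average over targets drawn from the data, which is the evaluation protocol of [1]. It does not cover adversarially chosen rare targets. The error $\varepsilon$ refers to the whole trajectory, so a long horizon calls for an accurate model.

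The product $AW$ can be exponential in the number of overlapping statistics, or in the number of channels constrained at once. Theorem 4.4 shows that this dependence is unavoidable in general. That theorem uses a growing number of channels, and we do not determine the exponent of $M$ for bounded univariate series. Finally, the polynomial in $L$ and $1/\delta$ is large, and we report no experiments.

## 6 Conclusion

For constraints drawn from the data and an accurate diffusion model, the worst-case cost of conditional time series generation is $M^2AW$ denoiser calls, up to polynomial factors in the horizon, the number of diffusion steps, the inverse accuracy and $\log A$. This cost is achieved without retraining, and conditioning increases the model error by only a constant factor.

**Future work.** A practical version of CTS needs a smaller power of $L$, perhaps by using projection methods to build proposals. It also remains to find natural conditions under which many overlapping statistics, or stress scenarios far from the data, can be handled at polynomial cost.

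# Appendix

## A Proofs

### A.1 Proof of Theorem 4.3

Every state at level $L$ satisfies all the constraints. There are at most $LJ$ batches of $n$ walks. Each walk makes at most $1/\lambda$ moves in expectation, and each move makes at most $T$ calls if the factors of (2) are stored. This proves feasibility and the cost bound. It remains to bound the error.

**Notation.** Let $Z\sim P$ and $Y=f(x(Z))$. We denote marginal and conditional densities of $P$ by their arguments. Both $P$ and $Q$ are everywhere positive.

Given $z^0$, the coordinates of the trajectory under $P$ are independent Brownian bridges. Data processing therefore gives, at every cut $z=(u,v)$,

$$\mathbb E\,r_i(Z)\le M,\qquad\text{where } r_i(u,v)=\frac{P(u,v)}{P(u)P(v)}.\tag{5}$$

For $1\le i\le m\le L$, define

$$\Lambda_{i,m}(z)=\frac{P(C_m\mid z_{\le i})}{P(C_m\mid C_i)},$$

where the sets $C_i,C_m$ are those of the target $y=f(x(z))$. In particular $\Lambda_{m,m}=1$. Put $R=2M/\theta^2$ and $\Gamma=MW/\theta^2$, and define two sets of trajectories:

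$$G=\big\{z:\ Q(z)\ge P(z)/2,\ \text{ and }\ P(v\mid u)\le R\,Q_i^+(u,v)\text{ at every cut }1\le i<L\big\},$$

$$H=\big\{z:\ P(G\mid z_{\le i})\ge1/2\ \text{ and }\ \Lambda_{i,m}(z)\le\Gamma\ \text{ for all }1\le i\le m\le L\big\}.$$

Taking $i=L$ shows that $H\subseteq G$.

Call a target $y$ **regular** if, for every $1\le m\le L$,

$$P(H\mid C_m)\ge\tfrac12,\qquad Q(C_m)\le2P(C_m),\qquad P(C_m)\ge\tfrac\theta A\,P(C_{m-1}).\tag{6}$$

Call weights $1=w_0\le\dots\le w_m$ **admissible** if $w_iQ(C_i)\le128$ for all $i\le m$ and $w_iQ(C_i)\ge1/2$ for all $i<m$. For a regular target and admissible weights,

$$\frac1{P(C_{i+1})}\le\frac{A}{\theta P(C_i)}\le\frac{4Aw_i}{\theta}\qquad(0\le i<m).\tag{7}$$

Define a measure on the states of the walk by $\Pi(\{o\})=1$ and $\Pi(i,dz)=w_iQ(z)\mathbf 1_{C_i}(z)\,dz$. For admissible weights, its total mass $|\Pi|$ is at most $129L$.

Let $\zeta\ge0$ be the hitting time of $o$ for the walk that is never stopped. Put

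$$g(\omega)=\mathbb E_\omega(1-\lambda)^\zeta,\qquad h=1-g.$$

The argument uses Lemmas A.1–A.4, which are proved below.

**The weights stay admissible.** Fix a regular $y$, and consider a batch run with admissible weights. Put

$$\gamma=w_m\int_{C_m}g(m,z)Q(z)\,dz.$$

By Lemma A.1, an endpoint is at $o$ with some probability $p_0\ge1/(129L)$, and at level $m$ with probability $\gamma p_0$. Lemma A.4 and (6) give

$$\tfrac1{32}\,w_mQ(C_m)\le\tfrac1{16}\,w_mP(C_m)\le\gamma\le w_mQ(C_m).\tag{8}$$

Call the batch *misleading* if $\gamma<1/2$ and $n_m>n_0$, or if $\gamma>2$ and $n_m\le n_0$. In either case, Markov's inequality applied to $\gamma^{-(n_m-n_0)/2}$ bounds the probability by

$$\big(1-p_0(1-\sqrt\gamma)^2\big)^n\le e^{-np_0/12}\le\theta/J.$$

Suppose the batch is not misleading. If it leads to a doubling, then $\gamma\le2$, so (8) shows that the new weight satisfies $w_mQ(C_m)\le128$. If it ends stage $m$, then $w_mQ(C_m)\ge\gamma\ge1/2$. The next stage then starts with $w_{m+1}Q(C_{m+1})\le w_mQ(C_m)\le128$. The initial weights are admissible, so the weights remain admissible until a misleading batch occurs.

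At the start of stage $m$, (7) and (8) give $w_mQ(C_m)\ge\theta/(64A)$. Without a misleading batch, the stage therefore has at most $13+\log_2(A/\theta)<J$ doublings.

There are at most $LJ$ batches. Hence, with probability at least $1-L\theta$, the algorithm reaches line 6 with admissible weights.

**The output law.** Write $P_y=P(\cdot\mid C_L)$ and $Q_y=Q(\cdot\mid C_L)$. The algorithm's decisions depend only on the levels of the endpoints. Condition on all these levels, and suppose that no batch was misleading. By Lemma A.1, the returned trajectory has density

$$\hat P=\frac{g(L,\cdot)\,Q_y}{\int g(L,\cdot)\,Q_y}\ \ge\ g(L,\cdot)\,Q_y.$$

It follows that $\min(\hat P,P_y)\ge\min(Q_y,P_y)-h(L,\cdot)P_y$. Integrating and applying Lemma A.4 gives

$$\mathrm{TV}(\hat P,P_y)\le\mathrm{TV}(Q_y,P_y)+P(H^c\mid C_L)+L\theta.$$

Different targets have disjoint constraint sets, so

$$\mathbb E\,\mathrm{TV}(Q_Y,P_Y)=\mathrm{TV}\Big(\sum_yP(Y=y)\,Q_y,\ P\Big)\le\mathrm{TV}\Big(\sum_yP(Y=y)\,Q_y,\ Q\Big)+\varepsilon\le2\varepsilon.$$

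Now average over the levels and over $Y$, counting irregular targets and misleading batches as error one. Passing from $z$ to $x(z)$ cannot increase total variation. Lemmas A.2 and A.3 yield

$$\mathrm{err}\le(9\varepsilon+7L\theta)+L\theta+2\varepsilon+(4\varepsilon+3L\theta)+L\theta=15\varepsilon+\delta.\qquad\blacksquare$$

**Lemma A.1.** *The transition kernel $\kappa$ of the walk is reversible with respect to $\Pi$. The endpoint of $\mathrm{Walk}(m)$ has law $g\Pi/\int g\,d\Pi$. Moreover,*

$$\iint\big(h(\omega)-h(\omega')\big)^2\,\Pi(d\omega)\,\kappa(\omega,d\omega')\le\lambda|\Pi|.$$

*Proof.* Call $\Pi(d\omega)\kappa(\omega,d\omega')$ the flux. For $z\in C_{i+1}$, the flux between $(i+1,z)$ and $(i,z)$ has, in both directions, the density

$$\tfrac13\,w_iQ(z).\tag{9}$$

This includes $i=0$. For a prefix $u$ meeting the first $i$ constraints, the flux of accepted refreshes from $(i,(u,v))$ to $(i,(u,v'))$ has the density

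$$\tfrac13\,w_i\min\big\{Q(u,v)\,Q_i^+(u,v'),\ Q(u,v')\,Q_i^+(u,v)\big\}.\tag{10}$$

This is symmetric in $v$ and $v'$, so $\kappa$ is reversible.

The kernel $\bar\kappa=\lambda\sum_{j\ge0}(1-\lambda)^j\kappa^j$ is then reversible too. The endpoint has law $\bar\kappa(o,\cdot)$. By reversibility and the strong Markov property,

$$\bar\kappa(o,d\omega)=\bar\kappa(\omega,\{o\})\,\Pi(d\omega)=\bar\kappa(o,\{o\})\,g(\omega)\,\Pi(d\omega).$$

Finally, $h(o)=0$. Away from $o$ we have $g=(1-\lambda)\kappa g$, and hence $h-\kappa h=\lambda g/(1-\lambda)$. The double integral equals

$$2\int h\,(h-\kappa h)\,d\Pi=\frac{2\lambda}{1-\lambda}\int g(1-g)\,d\Pi\le\lambda|\Pi|,$$

because $g(1-g)\le1/4$ and $\lambda\le1/2$. $\square$

**Lemma A.2.** $P(H^c)\le4\varepsilon+3L\theta$.

*Proof.* We treat the two conditions defining $H$ in turn.

*The clamped sampler covers the true continuation.* Let $E=\{Q\ge P/2\}$. On $E^c$ we have $P<2(P-Q)$, so $P(E^c)\le2\varepsilon$. At cut $i$, write

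$$\frac{P(v\mid u)}{Q_i^+(u,v)}=r_i(u,v)\cdot\frac{P(v)}{Q_i^+(u,v)}.$$

The second identity in (3) gives

$$\mathbb E\Big[\mathbf 1_E\,\frac{P(v)}{Q_i^+(u,v)}\Big]\le2\iint Q_i^-(u,v)\,P(v)\,du\,dv=2.$$

This is a likelihood-ratio form of the fact that directed information is at most mutual information [25]. By (5) and Cauchy–Schwarz,

$$\mathbb E\Big[\mathbf 1_E\sqrt{P(v\mid u)/Q_i^+(u,v)}\Big]\le\sqrt{2M}.$$

So the probability that $E$ holds and this ratio exceeds $R$ is at most $\sqrt{2M/R}=\theta$. A union bound over cuts gives $P(G^c)\le2\varepsilon+L\theta$.

The sequence $P(G^c\mid Z_{\le i})$ is a martingale. By Doob's inequality, it ever exceeds $1/2$ with probability at most $4\varepsilon+2L\theta$.

*A prefix has limited influence on the remaining features.* Fix $i<L$, and write $Z=(U,V)$. For each possible value $y'$ of $Y_{>i}$, put

$$S(u,y')=\{v:f_{>i}(x(u,v))=y'\},\qquad b(y')=\sup_u\int_{S(u,y')}P(v)\,dv.$$

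Choose any prefixes $u_{y'}$. By the definition of width, each $v$ belongs to at most $W$ of the sets $S(u_{y'},y')$. Hence $\sum_{y'}b(y')\le W$, and

$$\mathbb E\,\frac{b(Y_{>i})}{P(Y_{>i}\mid Y_{\le i})}\le W.\tag{11}$$

Next, Cauchy–Schwarz gives

$$P(y'\mid u)^2=\Big(\int_{S(u,y')}r_i(u,v)P(v)\,dv\Big)^2\le b(y')\int_{S(u,y')}r_i(u,v)^2P(v)\,dv.$$

Divide by $b(y')$, sum over the $y'$ with $b(y')>0$, and integrate against $P(u)$. By (5),

$$\mathbb E\,\frac{P(Y_{>i}\mid U)}{b(Y_{>i})}\le M.\tag{12}$$

The product of the ratios in (11) and (12) is $\Lambda_{i,L}$. Therefore $\mathbb E\sqrt{\Lambda_{i,L}}\le\sqrt{MW}$.

Let $\mathcal F_m=\sigma(U,Y_{\le m})$. For $i\le m<L$,

$$\frac{\Lambda_{i,m}}{\Lambda_{i,m+1}}=\frac{P(Y_{m+1}\mid Y_{\le m})}{P(Y_{m+1}\mid\mathcal F_m)}$$

has conditional mean at most one given $\mathcal F_m$. Jensen's inequality for $x\mapsto x^{-1/2}$ shows that $\sqrt{\Lambda_{i,m}}$ is a submartingale in $m$. By Doob's inequality,

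$$P\big(\max_m\Lambda_{i,m}>\Gamma\big)\le\sqrt{MW/\Gamma}=\theta.$$

A union bound over $i$ completes the proof. $\square$

**Lemma A.3.** *The target $Y$ is regular with probability at least $1-9\varepsilon-7L\theta$.*

*Proof.* Apply Doob's inequality to the martingale $P(H^c\mid Y_{\le m})$. By Lemma A.2, the first condition in (6) fails for some $m$ with probability at most $8\varepsilon+6L\theta$.

Let $E$ be the set of trajectories whose target violates the second condition for some $m$. Splitting by the first violation writes $E$ as a disjoint union of sets $C_m$ with $Q(C_m)>2P(C_m)$. Thus $P(E)\le Q(E)-P(E)\le\varepsilon$.

Given $Y_{<m}$, the values of $Y_m$ with conditional probability below $\theta/A$ have total probability at most $\theta$. So the third condition fails for some $m$ with probability at most $L\theta$. $\square$

**Lemma A.4.** *Let $y$ be regular and $w_0,\dots,w_m$ admissible. Then*

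$$\int_{C_m}g(m,z)Q(z)\,dz\ge\frac{P(C_m)}{16}.$$

*If $m=L$, then also $\int h(L,z)\,P(dz\mid C_L)\le P(H^c\mid C_L)+L\theta$.*

*Proof.* We build a random path to the root that uses only trajectories in $G$, and compare its edges with the flux.

*The path.* In this proof, draw $Z\sim P(\cdot\mid C_m)$. On the event $Z\in H$, draw $\Xi_1,\dots,\Xi_m$ independently given $Z$. Here $\Xi_i$ has law $P$ conditioned on having prefix $Z_{\le i}$ and on lying in $G$. If $m=L$, then $\Xi_L=Z$.

For $i<L$ and $u=Z_{\le i}$, we have $P(G\mid u)\ge1/2$. So the suffix of $\Xi_i$ has conditional density at most $2P(v\mid u)\mathbf 1_G(u,v)$.

Consider the path

$$(m,\Xi_m)\to(m-1,\Xi_m)\to(m-1,\Xi_{m-1})\to\dots\to(1,\Xi_1)\to o.$$

It alternates release and refresh edges and has $2m-1$ edges.

*Densities along the path.* By Bayes' rule, $Z_{\le i}$ has density

$$\frac{P(u)}{P(C_i)}\cdot\frac{P(C_m\mid u)}{P(C_m\mid C_i)}$$

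on the prefixes meeting the first $i$ constraints. The second factor is $\Lambda_{i,m}(Z)$. It is at most $\Gamma$ when $Z\in H$, and it equals one when $i=m$.

From now on, restrict all laws to the event $Z\in H$ without renormalizing. The density of $\Xi_i$ is then at most

$$\frac{2\Gamma\,P(z)\,\mathbf 1_{G\cap C_i}(z)}{P(C_i)},\tag{13}$$

and the factor $\Gamma$ can be dropped when $i=m$.

*Release edges.* Let $0\le i<m$. Use (13), (7), and $P\le2Q$ on $G$. The edge $(i+1,\Xi_{i+1})\to(i,\Xi_{i+1})$ has density at most $16A\Gamma w_iQ(z)/\theta$. This is $48A\Gamma/\theta$ times the flux (9).

*Refresh edges.* Let $1\le i<m$, and write $\Xi_{i+1}=(u,v)$ and $\Xi_i=(u,v')$ at cut $i$. By (13), conditional independence and (7), the triple $(u,v,v')$ has density at most

$$\frac{4\Gamma}{P(C_{i+1})}\,P(u,v)P(v'\mid u)\le\frac{16A\Gamma w_i}{\theta}\,P(u,v)P(v'\mid u).$$

Both trajectories lie in $G$, and $P(u,v)P(v'\mid u)$ is symmetric in $v$ and $v'$. The flux (10) is therefore at least

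$$\frac{w_i}{6R}\,P(u,v)P(v'\mid u).$$

So the law of every edge, of either type, is at most $\rho$ times the flux, where

$$\rho=\frac{96A\Gamma R}{\theta}=\frac{192M^2AW}{\theta^5}.$$

*Summing along the path.* Different edges of the path join different ordered pairs of levels, so their laws have disjoint supports. Since $h(o)=0$, Cauchy–Schwarz and Lemma A.1 give

$$\mathbb E\big[\mathbf 1_H(Z)\,h(m,\Xi_m)^2\big]\le2L\cdot\rho\cdot\lambda|\Pi|\le258L^2\rho\lambda\le(L\theta)^2.$$

Thus $\mathbb E[\mathbf 1_H(Z)\,h(m,\Xi_m)]\le L\theta$. When $m=L$, we have $\Xi_L=Z$, and the second claim follows.

For the first claim, use $Q\ge P/2$ on $G$, then (13) with $i=m$, and then (6):

$$\int_{C_m}g(m,z)Q(z)\,dz\ge\frac{P(C_m)}4\,\mathbb E\big[\mathbf 1_H(Z)\,g(m,\Xi_m)\big]\ge\frac{P(C_m)}4\Big(\frac12-L\theta\Big)\ge\frac{P(C_m)}{16}.\qquad\square$$

### A.2 Proof of Theorem 4.4

Write $M=2^k$, $A=2^a$, $W=2^b$ and $N=2k+a+b$, so that $2^N=M^2AW\ge8$. The family is indexed by permutations $\pi$ of $\{\pm1\}^N$. We use the convention $\operatorname{sign}(0)=1$.

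**The data.** Put $c=\lceil4N^2/\varepsilon^2\rceil$, $L=2k+b+1$ and $K=a+b+cN$. Call timestamp $k+1$ the hub. Draw a uniform seed $\sigma\in\{\pm1\}^N$, and split its label $\pi(\sigma)$ into blocks of lengths $k,k,a,b$. Fill $X^\circ$ as follows.

- The first block occupies channel one at timestamps $1,\dots,k$.
- The second block occupies channel one at timestamps $k+2,\dots,2k+1$.
- The third and fourth blocks occupy $a+b$ channels of the hub.
- The other $cN$ channels of the hub hold $c$ copies of each bit of $\sigma$.
- All remaining entries are zero.

At every cut, the side of $X^\circ$ that does not contain the hub takes at most $2^k$ values. The memory is therefore at most $M$.

**The features.** At each timestamp of the first two blocks, report the sign of channel one. At the hub, report the signs of the third block. At timestamp $2k+1+j$, for $1\le j\le b$, report the sign of the $j$-th entry of the fourth block minus the current value of channel one.

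The alphabet size is $A$. Only the last $b$ binary features look at an earlier timestamp, so the width is at most $W$. We identify a target with a string in $\{\pm1\}^N$, ordered as the label.

**The grid.** Use equal steps $\Delta=\varepsilon^2/(cN)$, with $T=\lceil8\ln(200KL)/\Delta\rceil$. Let $X=x(Z)$. With probability at least $1-2KLe^{-s_0/8}\ge0.99$, every entry of $X-X^\circ$ is smaller than $1/2$ in absolute value. On that event $Y=\pi(\sigma)$, and $\sigma$ can be read from the signs of $X$.

**The denoiser.** Let $\beta_j$ be the sum of the $c$ entries of $z^t$ that correspond to seed bit $j$. The denoiser returns $\tanh\beta_j$ in those entries. It returns $\pi(\operatorname{sign}\beta)$ in the label entries and zero elsewhere. One call can thus be simulated with one evaluation of $\pi$.

Let $S$ be the block of $cN$ seed entries. On this block, the denoiser is the exact posterior mean given the noisy version of $S$ alone. Its squared error there is $\mathrm{mmse}_S(s_t)$, in the notation of Lemma A.5. By data processing and (14) below,

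$$I(X^\circ;z^0)\ge\frac12\int_0^{s_0}\mathrm{mmse}_S(s)\,ds.$$

The function $\mathrm{mmse}_S$ is nonincreasing and at most $cN$. Its left Riemann sum therefore exceeds its integral by at most $\Delta cN$.

Each seed bit is decoded wrongly with probability at most $e^{-cs_t/2}$. The expected squared error on the label entries is thus at most $4N^2e^{-cs_t/2}$. Lemma A.5 gives

$$\mathrm{KL}(P\,\|\,Q)\le\frac{\Delta cN}2+2N^2\sum_{j\ge0}\Delta e^{-cj\Delta/2}\le\frac{\Delta cN}2+2N^2\Big(\Delta+\frac2c\Big)\le2\varepsilon^2.$$

By Pinsker's inequality, Assumption 4.1 holds for every $\pi$.

**The reduction.** Suppose an algorithm has $\mathrm{err}\le1/2$ for every $\pi$, and makes at most $\bar q$ calls in expectation for every $\pi$ and $y$. From any series, read a candidate seed by taking the sign of the first copy of each bit.

For the true pair $(Y,X)$, the candidate equals $\pi^{-1}(Y)$ with probability at least $0.99$. For the algorithm's output, it does so with probability at least $0.49$. The law of $Y$ is within $0.01$ of uniform. So on a uniform target $y$, the algorithm finds $\pi^{-1}(y)$ with probability at least $0.48$. Aborting it if it exceeds $5\bar q$ calls leaves success probability at least $0.28$.

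Now choose $\pi$ uniformly and independently of $y$. Until an evaluation returns $y$, the preimage of $y$ is uniform among the points not yet evaluated. An algorithm with at most $q$ evaluations therefore outputs that preimage with probability at most $(q+1)/2^N$. Hence $5\bar q+1\ge0.28\cdot2^N$. Since $2^N\ge8$, this gives $\bar q\ge2^N/40$. $\blacksquare$

**Lemma A.5.** *Suppose $\mathbb E\|X^\circ\|^2<\infty$. Then*

$$\mathrm{KL}(P\,\|\,Q)=\frac12\sum_t\Delta_t\,\mathbb E\|D_t(z^t)-X^\circ\|^2-I(X^\circ;z^0),$$

*and Assumption 4.1 holds with the value of $\varepsilon$ in (4).*

*Proof.* This is a form of the usual variational identity for diffusion models. Write

$$\mathrm{KL}(P\,\|\,Q)=\mathbb E\log\frac{P(Z\mid X^\circ)}{Q(Z)}-I(X^\circ;Z).$$

Given $X^\circ$, the increments of $Z$ are independent with laws $\mathcal N(\Delta_tX^\circ,\Delta_tI)$. The chain rule and the formula for Gaussian relative entropy give the first term. The Brownian bridge property gives $I(X^\circ;Z)=I(X^\circ;z^0)$.

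For a square-integrable vector $S$, let $\mathrm{mmse}_S(s)=\mathbb E\|S-\mathbb E[S\mid sS+B_s]\|^2$. This function is nonincreasing, and the I-MMSE formula [26] states that

$$I(S;\,s_0S+B_{s_0})=\frac12\int_0^{s_0}\mathrm{mmse}_S(s)\,ds.\tag{14}$$

By orthogonality, $\mathbb E\|D_t(z^t)-X^\circ\|^2=e_t^2+\mathrm{mmse}_{X^\circ}(s_t)$. The left Riemann sum of $\mathrm{mmse}_{X^\circ}$ exceeds its integral by at most $\max_t\Delta_t\cdot\mathbb E\|X^\circ\|^2$. Pinsker's inequality now gives (4). $\square$

### A.3 Proof of Proposition 5.1

**Hidden Markov models.** Let $\eta_i$ be the hidden state. By data processing, the value of $\chi$ at cut $i$ is at most $\chi(\eta_i;\eta_{i+1})$. Suppose the transition has density at most $S$ with respect to a probability measure $\nu$. Let $p$ be the density of $\eta_{i+1}$ with respect to $\nu$. Then

$$\chi(\eta_i;\eta_{i+1})\le S\,\mathbb E\big[1/p(\eta_{i+1})\big]\le S.$$

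For a chain with $S$ states, take $\nu$ uniform.

**Long memory.** By data processing, it suffices to treat $\eta$, normalized to have unit variance. For jointly Gaussian blocks with canonical correlations $\rho_j$, we have $\chi=\prod_j(1-\rho_j^2)^{-1}$. If $\Sigma_l$ is the covariance of $l$ consecutive values, this gives

$$\chi(\eta_{\le i};\eta_{>i})=\frac{\det\Sigma_i\,\det\Sigma_{L-i}}{\det\Sigma_L}.$$

The Durbin–Levinson formula gives $\det\Sigma_l=\prod_{j<l}(1-\phi_j^2)^{l-j}$, where $\phi_j$ is the partial autocorrelation at lag $j$. For ARFIMA$(0,d,0)$, $\phi_j=d/(j-d)$ [27]. Since $(L-j)-(i-j)_+-(L-i-j)_+\le j$,

$$\log\chi(\eta_{\le i};\eta_{>i})\le-\sum_{j<L}j\log(1-\phi_j^2)=d^2\log L+O_d(1).$$

**Parametric families.** Given $\vartheta$, the two sides of a cut are independent. Hence

$$\chi(X_{\le i};X_{>i})\le\chi(\vartheta;X)=\mathbb E\,\frac{p(X\mid\vartheta)}{p(X)}\le\int\sup_\vartheta p(x\mid\vartheta)\,dx.$$

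Divide $[0,1]^q$ into $\lceil q\ell/\tau\rceil^q$ cubes of side at most $\tau/(q\ell)$. In a cube with corner $\vartheta_0$, put $\psi(\vartheta)=(\Psi(\vartheta)-\Psi(\vartheta_0))/\tau$. That cube contributes at most $\mathbb E\,e^{F(\xi)}$ to the integral, where $\xi$ is standard Gaussian and $F(\xi)$ is the supremum of $\langle\xi,\psi(\vartheta)\rangle$ over the cube.

The map $\psi$ is $(\ell/\tau)$-Lipschitz. With $\xi'$ standard Gaussian in $\mathbb R^q$, the Sudakov–Fernique inequality gives

$$\mathbb E F\le\frac\ell\tau\,\mathbb E\sup_\vartheta\,\langle\xi',\vartheta-\vartheta_0\rangle\le1.$$

Also $\|\psi\|\le1$ on the cube, so $F$ is $1$-Lipschitz. Gaussian concentration gives $\mathbb E e^F\le e^{\mathbb EF+1/2}<5$. Summing over the cubes proves the bound. $\blacksquare$
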